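\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.8in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mb}{\mathbf}
\newcommand{\vp}{\varphi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\GS}{\mathrm{GS}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[The exact invariant measure of Oja's online PCA]{The exact invariant measure of Oja's online principal component analysis for samples of Gaussian type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the long time joint law of all components of Oja's online PCA algorithm with Gram--Schmidt orthonormalization, each component being taken up to sign. The samples have density $e^{-\mb x^T\mb C\mb x/2}$ with respect to a rotation invariant measure, and the step is $\eta/(1-\eta|\mb x|^2/2)$. For samples of constant norm this is the usual constant step. The formula is exact in every dimension and does not need $\eta$ to be small: the computed basis is distributed as the result of projecting independent matrix Bingham subspaces successively onto one another. The same construction gives the joint law of runs that share their samples and use different learning rates. These laws cannot be obtained from detailed balance. In dimension at least three we prove that two or more components are never reversible, and that for a smooth positive even density on the sphere the first component is reversible exactly when the density is Bingham. We also obtain the invariant measure of the isotropic diffusion approximation, and the exact exponential rate, as $\eta\to0$, of the probability of each wrong ordering of the eigenvectors.
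\end{abstract}
\maketitle

\section{Introduction}
Online principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix from a stream of samples, without storing the matrix. The standard method is due to Oja and Karhunen \cite{OK}.

Let $\mb x(1),\mb x(2),\dots$ be independent samples of a centered random vector $\mb x\in\R^n$ with law $\nu$, and let $\mb A=\E[\mb x\mb x^T]$. The algorithm updates $\mb W=[\mb w_1,\dots,\mb w_p]\in\R^{n\times p}$ by
\begin{align}\label{eq:oja}
\mb W(k)=\GS\big[\mb W(k-1)+\eta_k\,\mb x(k)\mb x(k)^T\mb W(k-1)\big],
\end{align}
where $\GS$ is the Gram--Schmidt orthonormalization of the columns. If the steps $\eta_k$ do not decrease, the iterates keep fluctuating. Their long time performance is then described by the invariant measure of a Markov chain. The aim of this paper is to compute that measure.

We say that the samples are of \emph{Gaussian type} if
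\begin{align}\label{eq:type}
\nu(\dd\mb x)=e^{-\mb x^T\mb C\mb x/2}\,m(\dd\mb x),
\end{align}
where $\mb C$ is symmetric and $m$ is an $O(n)$-invariant measure on $\R^n\setminus\{\mb 0\}$. Examples are the Gaussian law, where $\mb C=\mb A^{-1}$, a Gaussian law conditioned on a centered ball, and the Bingham law \cite{Bingham} on a sphere. Given a learning rate $\eta>0$, we use the steps
\begin{align}\label{eq:step}
\eta_k=\frac{\eta}{1-\eta|\mb x(k)|^2/2}.
\end{align}
This is the trapezoidal rule for $\dot{\mb W}=\mb x\mb x^T\mb W$. For samples on the unit sphere, every constant step $\tau>0$ has the form \eqref{eq:step}, with $\eta=2\tau/(2+\tau)$.

Our argument has three steps. First, we complete one iteration on a subspace to an invertible map. It takes a subspace and a sample, and returns the updated subspace together with an outgoing sample. In equilibrium the outgoing sample has law $\nu$ and is independent of the updated subspace. Second, we feed the outgoing sample to another subspace, and repeat. This gives a larger Markov chain whose invariant measure is a product. Finally, a matrix identity shows that \eqref{eq:oja} is the image of the larger chain under an explicit map.

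\subsection{Previous results and unsolved problems}
Nearly optimal error bounds for \eqref{eq:oja} were proved in \cite{Jain,AL,HNW}. Information about the distribution of the iterates has come from approximations and limit theorems. See \cite{LWLZ} for small steps, \cite{XL} for statistical inference on the subspace, and \cite{Dey} for one component with a constant step in high dimension.

Liu and Liu \cite{LLflow} solved the ODE associated with \eqref{eq:oja}. In \cite{LL} they studied the truncation of \eqref{eq:oja} to first order in the step, and approximated it by a family of SDEs on the Stiefel manifold. Their approach to the invariant measure and to long time convergence is through reversibility. They treated $n=2$ and the Langevin equation of a potential, and observed that Oja's drift does not belong to the latter class. This leaves two questions, for the SDEs and for the algorithm itself. When is the process reversible? What is the invariant measure when it is not?

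The iteration \eqref{eq:oja} is also the action of a product of random matrices on flags, and its invariant measure is the Furstenberg measure of this product. Uniqueness is classical \cite{BL}, but explicit examples are scarce. The best known ones have a rotational symmetry \cite{CN,Forrester} or concern $2\times2$ matrices \cite{MTW}. We know of no earlier formula for the joint invariant law of two or more components of \eqref{eq:oja} with $n\ge3$ and anisotropic samples.

Our method borrows from integrable systems and from queueing theory. The identity in Lemma \ref{lmm:exchange}(i) is the refactorization that describes collisions of matrix solitons; see Veselov \cite{Veselov} and Goncharenko and Veselov \cite{GV}. Lemma \ref{lmm:exchange}(iii) is an analogue of Burke's theorem \cite{Burke}. Relations between such maps and independence are studied in \cite{SU}. Ferrari and Martin \cite{FM} constructed invariant measures of multi-type exclusion processes as images of product measures under queues in tandem, and Fan and Sepp\"al\"ainen \cite{FS} used this idea to couple different values of a parameter. Here we show that Oja's algorithm has this structure.

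\subsection{Main results}
Let $\beta_{d,\eta}$ be the matrix Bingham law \cite{Chikuse} on the $d$-dimensional subspaces $Y$ of $\R^n$,
\begin{align}\label{eq:bingham}
\beta_{d,\eta}(\dd Y)\propto\exp\big(-\tr(\mb C\mb P_Y)/\eta\big)\,\dd Y.
\end{align}
Here $\mb P_Y$ is the orthogonal projection onto $Y$ and $\dd Y$ is the uniform probability measure.

First, we find the invariant measure under \eqref{eq:type} and \eqref{eq:step}. Take independent subspaces $Y_j\sim\beta_{j,\eta}$, $1\le j\le p$. From every initial datum, jointly in $j$,
\begin{align}\label{eq:main}
\operatorname{span}\{\mb w_1(k),\dots,\mb w_j(k)\}\ \xrightarrow{\ \text{law}\ }\ \mb P_{Y_p}\mb P_{Y_{p-1}}\cdots\mb P_{Y_{j+1}}Y_j\qquad(k\to\infty).
\end{align}
The convergence is exponential in total variation, with constants depending on $n$, $\nu$ and $\eta$. See Theorem \ref{thm:basis}. No eigengap is assumed, and $\eta$ need not be small.

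Formula \eqref{eq:main} is a special case of Theorem \ref{thm:rates}, which gives the joint limit law of any number of runs with different learning rates and a common stream of samples.

Second, we address reversibility for $n\ge3$. For samples with a smooth positive even density on the sphere, the first component is reversible if and only if the samples are of Gaussian type (Theorem \ref{thm:first}). For any $\nu$ that gives no mass to hyperplanes, two or more components are not reversible (Theorem \ref{thm:never}). The SDE of \cite{LL} with isotropic noise is not reversible either, unless $\mb A$ is scalar, and its invariant measure is again given by \eqref{eq:main} (Theorem \ref{thm:sde}).

Finally, we determine how unlikely each wrong output is. Consider Gaussian samples and the steps \eqref{eq:step}, and let $\mb A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. In equilibrium, the probability that $\mb w_1,\dots,\mb w_p$ lie within $\delta$ of the eigenvectors numbered $s_1,\dots,s_p$, up to sign, is
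\begin{align*}
\exp\Big(-\frac1\eta\Big[\sum_{j=1}^p\Big(\frac1{\lambda_{s_j}}-\frac1{\lambda_j}\Big)_++o(1)\Big]\Big)
\end{align*}
as $\eta\to0$ and then $\delta\to0$. See Theorem \ref{thm:ldp}.

We do not claim exact formulas for the truncated recursion of \cite{LL}, or for Gaussian samples with a step that does not depend on $|\mb x|$.

\section{Preliminaries}
We first write \eqref{eq:oja} as a linear iteration. Put $z=2/\eta$ and $r=|\mb x|^2$, and introduce the reflections
\begin{align*}
\mb H_{\mb x}=\mb I-2\mb x\mb x^T/r,\qquad \mb H_Y=\mb I-2\mb P_Y.
\end{align*}
For $\zeta>0$ with $\zeta\ne r$, define
\begin{align}\label{def:G}
\mb G_{\mb x}(\zeta):=\mb I+\frac{2\mb x\mb x^T}{\zeta-r}=\frac{\zeta\mb I-r\mb H_{\mb x}}{\zeta-r}.
\end{align}
The matrix $\mb G_{\mb x}:=\mb G_{\mb x}(z)$ is the identity on $\mb x^\perp$. It multiplies $\mb x$ by
\begin{align*}
\mu=\frac{z+r}{z-r},\qquad|\mu|>1.
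\end{align*}
Let $E_j(k)=\operatorname{span}\{\mb w_1(k),\dots,\mb w_j(k)\}$. Gram--Schmidt does not change these spans, so \eqref{eq:oja} and \eqref{eq:step} give
\begin{align}\label{eq:linear}
E_j(k)=\mb G_{\mb x(k)}E_j(k-1),\qquad j=1,\dots,p.
\end{align}

\subsection{Notations and assumptions}
Throughout, $n\ge2$ and $1\le p\le n-1$. The case $p=n$ is the same as $p=n-1$, because the last column is determined up to sign. We write $\Gr_d$ for the manifold of $d$-dimensional subspaces of $\R^n$, and $\Fl_p$ for the manifold of flags $F=(E_1\subset\dots\subset E_p)$ with $\dim E_j=j$. A flag is the same object as an orthonormal family $(\pm\mb w_1,\dots,\pm\mb w_p)$. Both manifolds are compact, and $SO(n)$ acts transitively on them. The semigroup of the algorithm is $\{S^k\}_{k\ge0}$, where
\begin{align*}
S\vp(F):=\E\,\vp(\mb G_{\mb x}F).
\end{align*}

Unless stated otherwise, $\nu$ is of Gaussian type. Every learning rate is assumed to satisfy $\nu(|\mb x|^2=2/\eta)=0$, so that \eqref{eq:step} is defined almost surely. A sample with $|\mb x|^2>2/\eta$ produces a negative step, which is allowed. This does not occur if $|\mb x|\le M$ and $\eta<2/M^2$.

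We choose coordinates in which
\begin{align*}
\mb C=\operatorname{diag}\{c_1,\dots,c_n\},\qquad c_1\le\dots\le c_n,
\end{align*}
with canonical basis $\mb e_1,\dots,\mb e_n$. Then $\mb A$ is diagonal, since $\nu$ is invariant under sign changes of the coordinates. Exchanging $x_i$ and $x_j$ in $\int(x_i^2-x_j^2)\,\dd\nu$ shows that $c_i<c_j$ implies $A_{ii}>A_{jj}$. Hence $\mb e_1,\mb e_2,\dots$ are the principal components in descending order.

\begin{remark}
Every positive definite $\mb A$ with trace one is the covariance of a law of Gaussian type on the unit sphere. Indeed, the function $\mb C\mapsto\log\int_{\mathbb S^{n-1}}e^{-\mb u^T\mb C\mb u/2}\dd\mb u+\tr(\mb C\mb A)/2$ is unchanged by adding multiples of $\mb I$, and it is coercive on $\{\lambda_{\min}(\mb C)=0\}$. At a minimizer the covariance equals $\mb A$. So, up to scaling, our results include a constant step example for every nonsingular covariance matrix.
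\end{remark}

Two auxiliary proofs are postponed to Section \ref{sec:appendix}.

\section{The invariant measure of the online PCA algorithm}\label{sec:inv}
\subsection{The exchange map}
Let $Y\in\Gr_d$, and let $\mb x$ satisfy $r=|\mb x|^2\notin\{0,z\}$. The symmetric matrix
\begin{align*}
\mb T:=z\mb H_Y+r\mb H_{\mb x}
\end{align*}
is invertible, because $|\mb T\mb v|\ge|z-r||\mb v|$. Thus $\mb O:=\mb T|\mb T|^{-1}$, where $|\mb T|=(\mb T^2)^{1/2}$, is symmetric and orthogonal. Define the exchange map by
\begin{align}\label{def:Psi}
\Psi_z(Y,\mb x)=(Y',\mb x'):=(\mb OY,\mb O\mb x).
\end{align}
In particular $|\mb x'|=|\mb x|$.

\begin{lemma}\label{lmm:exchange}
(exchange) Let $z=2/\eta$. The map $\Psi_z$ is an involution with the following properties:
\begin{enumerate}[(i)]
\item (refactorization) for every $\zeta>0$ with $\zeta\ne r$,
\begin{align}\label{eq:lax}
\mb G_{\mb x}(\zeta)\,(\zeta\mb I-z\mb H_Y)=(\zeta\mb I-z\mb H_{Y'})\,\mb G_{\mb x'}(\zeta);
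\end{align}
in particular $Y'=\mb G_{\mb x}(z)Y$;
\item (conservation) $z\mb P_Y+\mb x\mb x^T=z\mb P_{Y'}+\mb x'\mb x'^T$;
\item (independence) $\Psi_z$ preserves $\beta_{d,\eta}\otimes\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\mb H_{Y'}=\mb O\mb H_Y\mb O$ and $\mb H_{\mb x'}=\mb O\mb H_{\mb x}\mb O$. Therefore
\begin{align}\label{eq:sum}
z\mb H_{Y'}+r\mb H_{\mb x'}=\mb O\mb T\mb O=\mb T.
\end{align}
This is (ii). It also shows that $(Y',\mb x')$ has the same matrix $\mb O$ as $(Y,\mb x)$. Since $\mb O^2=\mb I$, the map is an involution.

The matrix $\mb T^2=(z^2+r^2)\mb I+zr(\mb H_Y\mb H_{\mb x}+\mb H_{\mb x}\mb H_Y)$ commutes with $\mb H_Y$ and $\mb H_{\mb x}$, and hence so does $|\mb T|$. Moreover,
\begin{align*}
\mb T\mb H_Y\mb H_{\mb x}=z\mb H_{\mb x}+r\mb H_{\mb x}\mb H_Y\mb H_{\mb x}=\mb H_{\mb x}\mb H_Y\mb T.
\end{align*}
It follows that
\begin{align}\label{eq:prod}
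\mb H_{Y'}\mb H_{\mb x'}=\mb T\mb H_Y\mb H_{\mb x}\mb T^{-1}=\mb H_{\mb x}\mb H_Y.
\end{align}
By \eqref{eq:sum} and \eqref{eq:prod},
\begin{align*}
(\zeta\mb I-r\mb H_{\mb x})(\zeta\mb I-z\mb H_Y)=(\zeta\mb I-z\mb H_{Y'})(\zeta\mb I-r\mb H_{\mb x'}).
\end{align*}
Dividing by $\zeta-r$ gives \eqref{eq:lax}. At $\zeta=z$ it reads $\mb G_{\mb x}\mb P_Y=\mb P_{Y'}\mb G_{\mb x'}$. Comparing ranges, we get $Y'=\mb G_{\mb x}Y$.

For (iii), write $\omega=(Y,\mb x)$ and $\sigma=\dd Y\otimes m$. The measure $\sigma$ is invariant under the diagonal action of $O(n)$. For $\mb U\in O(n)$ we have $\Psi_z(\mb U\omega)=\mb U\Psi_z(\omega)=\mb U\mb O(\omega)\omega$. Let $\dd\mb U$ be the Haar probability measure. For measurable $\vp\ge0$, right invariance of $\dd\mb U$ gives
\begin{align*}
\int\vp(\Psi_z\omega)\,\dd\sigma=\iint\vp(\mb U\mb O(\omega)\omega)\,\dd\mb U\,\dd\sigma=\iint\vp(\mb U\omega)\,\dd\mb U\,\dd\sigma=\int\vp\,\dd\sigma.
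\end{align*}
So $\Psi_z$ preserves $\sigma$. The density of $\beta_{d,\eta}\otimes\nu$ with respect to $\sigma$ is proportional to
\begin{align*}
\exp\Big(-\frac12\tr\big[\mb C(z\mb P_Y+\mb x\mb x^T)\big]\Big),
\end{align*}
which is unchanged by (ii).
\end{proof}

\subsection{Convergence of the semigroup}
The qualitative part of the long time behavior follows from general arguments, given in Section \ref{sec:appendix}.

\begin{lemma}\label{lmm:ergodic}
(ergodicity) Fix a law $\nu$ of Gaussian type and a learning rate $\eta$.
\begin{enumerate}[(i)]
\item There are $N\ge1$ and $\varepsilon\in(0,1)$ such that $S^N\vp\ge\varepsilon\int_{\Fl_p}\vp(F)\,\dd F$ for all measurable $\vp\ge0$. Here $\dd F$ is the uniform probability measure.
\item For $1\le d\le n-1$ there is a random subspace $\xi\in\Gr_d$ such that, for every $E\in\Gr_d$, the subspaces $\mb G_{\mb x(1)}\cdots\mb G_{\mb x(k)}E$ converge to $\xi$ in probability.
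\end{enumerate}
\end{lemma}

We now identify the limit, for several runs at once. Choose dimensions $d_1,\dots,d_L\in\{1,\dots,n-1\}$ and learning rates $\eta^{(1)},\dots,\eta^{(L)}$, and put $z_i=2/\eta^{(i)}$. The runs use the same samples:
\begin{align}\label{eq:joint}
X_i(k)=\mb G_{\mb x(k)}(z_i)X_i(k-1),\qquad X_i(k)\in\Gr_{d_i},\quad i=1,\dots,L.
\end{align}
Rates may be repeated. We order the list so that $d_j\ge d_i$ whenever $j<i$ and $\eta^{(j)}=\eta^{(i)}$.

\begin{theorem}\label{thm:rates}
(joint law for several learning rates) Suppose that $\nu$ is of Gaussian type. Let $Y_i\sim\beta_{d_i,\eta^{(i)}}$, $1\le i\le L$, be independent, and define
\begin{align}\label{def:X}
X_i:=\mb D_{i,1}\mb D_{i,2}\cdots\mb D_{i,i-1}Y_i,\qquad
\mb D_{i,j}:=\mb P_{Y_j}+\frac{\eta^{(j)}-\eta^{(i)}}{\eta^{(j)}+\eta^{(i)}}(\mb I-\mb P_{Y_j}).
\end{align}
Then $\dim X_i=d_i$ almost surely, and the law of $(X_1,\dots,X_L)$ is the unique invariant probability measure of \eqref{eq:joint}. The chain converges to it in law from every initial datum.
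\end{theorem}
\begin{proof}
Apply the factors in \eqref{def:X} from right to left. If $\eta^{(j)}\ne\eta^{(i)}$, then $\mb D_{i,j}$ is invertible. Otherwise $\mb D_{i,j}=\mb P_{Y_j}$ and $d_j\ge d_i$. The subspace to which it is applied is independent of $Y_j$, and $Y_j$ has a density. So this subspace meets $Y_j^\perp$ trivially, almost surely. Thus $\dim X_i=d_i$.

Next we prove invariance. Let $\mb x_0\sim\nu$ be independent of $Y_1,\dots,Y_L$, and define successively
\begin{align*}
(Y_i',\mb x_i):=\Psi_{z_i}(Y_i,\mb x_{i-1}),\qquad i=1,\dots,L.
\end{align*}
Each operation acts on two coordinates of a product space and, by Lemma \ref{lmm:exchange}(iii), preserves the product measure. Hence $(Y_1',\dots,Y_L')$ has the law of $(Y_1,\dots,Y_L)$. If $X_i'$ is defined from the $Y_j'$ by \eqref{def:X}, then $(X_i')_i$ has the law of $(X_i)_i$.

Put
\begin{align*}
\mb M_j(\zeta):=\zeta\mb I-z_j\mb H_{Y_j}=(\zeta+z_j)\mb P_{Y_j}+(\zeta-z_j)(\mb I-\mb P_{Y_j}),
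\end{align*}
and define $\mb M_j'(\zeta)$ from $Y_j'$ in the same way. Then $\mb M_j(z_i)=(z_i+z_j)\mb D_{i,j}$ and $\mb M_i(z_i)=2z_i\mb P_{Y_i}$. So $X_i$ is the range of $\mb M_1(z_i)\cdots\mb M_i(z_i)$. Using \eqref{eq:lax} $i$ times with $\zeta=z_i$, we obtain
\begin{align*}
\mb G_{\mb x_0}(z_i)\,\mb M_1(z_i)\cdots\mb M_i(z_i)=\mb M_1'(z_i)\cdots\mb M_i'(z_i)\,\mb G_{\mb x_i}(z_i).
\end{align*}
The last factor is invertible. Comparing ranges gives
\begin{align*}
\mb G_{\mb x_0}(z_i)X_i=X_i',\qquad i=1,\dots,L.
\end{align*}
The same sample $\mb x_0$ appears for every $i$. This proves invariance.

Finally, reverse the order of the first $k$ samples. The state of \eqref{eq:joint} at time $k$ then has the law of $\big(\mb G_{\mb x(1)}(z_i)\cdots\mb G_{\mb x(k)}(z_i)X_i(0)\big)_{i}$. By Lemma \ref{lmm:ergodic}(ii), each coordinate converges in probability to a limit that does not depend on the initial datum. So there is a single limit law for all initial data, and by dominated convergence for all initial distributions. Every invariant probability measure must equal this law.
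\end{proof}

\begin{theorem}\label{thm:basis}
(invariant measure of the whole basis) Consider \eqref{eq:oja} with samples of Gaussian type and the steps \eqref{eq:step}. Let $Y_j\sim\beta_{j,\eta}$, $1\le j\le p$, be independent, and let $\pi_\eta$ be the law of the flag
\begin{align}\label{def:Phi}
\Phi(Y_1,\dots,Y_p):=(E_1,\dots,E_p),\qquad E_j=\mb P_{Y_p}\cdots\mb P_{Y_{j+1}}Y_j.
\end{align}
Then $\pi_\eta$ is the unique invariant probability measure on $\Fl_p$. With $N$ and $\varepsilon$ as in Lemma \ref{lmm:ergodic}, every bounded measurable $\vp$ satisfies
\begin{align}\label{eq:tv}
\sup_{F\in\Fl_p}\Big|S^k\vp(F)-\int\vp\,\dd\pi_\eta\Big|\le(1-\varepsilon)^{\lfloor k/N\rfloor}(\sup\vp-\inf\vp).
\end{align}
\end{theorem}
\begin{proof}
The subspaces $E_j$ are nested because $\mb P_{Y_{j+1}}Y_j\subset Y_{j+1}$. Apply Theorem \ref{thm:rates} with equal rates and the dimensions $p,p-1,\dots,1$. By \eqref{eq:linear}, $\pi_\eta$ is invariant. By Lemma \ref{lmm:ergodic}(i), $S^N$ reduces the oscillation of a function by at least the factor $1-\varepsilon$. Since $\int S^k\vp\,\dd\pi_\eta=\int\vp\,\dd\pi_\eta$, we get \eqref{eq:tv}, and uniqueness follows.
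\end{proof}

Note that $\pi_\eta$ depends on the samples only through $\mb C/\eta$. The radial measure $m$ does not enter the formula.

\subsection{Examples}
\subsubsection{A single component}
The first $j$ components do not depend on the later ones, so we may take $p=j$. A vector of $Y_j$ is orthogonal to $\mb P_{Y_j}Y_{j-1}$ exactly when it is orthogonal to $Y_{j-1}$. Thus, in equilibrium,
\begin{align*}
\R\mb w_j\ \overset{\text{law}}{=}\ Y_j\cap Y_{j-1}^\perp,
\end{align*}
with $Y_j\sim\beta_{j,\eta}$ and $Y_{j-1}\sim\beta_{j-1,\eta}$ independent, and $Y_0=\{\mb 0\}$.

\subsubsection{The case of $p=2$}
Let $n\ge3$ and write $Y_1=\R\mb u$, where $\mb u=\cos t\,\mb w_1+\sin t\,\mb v$ with a unit vector $\mb v\perp E_2$ and $0<t<\pi/2$. In these variables the uniform measure of $\mb u$ is proportional to $\cos t\,\sin^{n-3}t\,\dd t\,\dd\mb w_1\dd\mb v$. Hence the density of $\pi_\eta$ with respect to the uniform measure is proportional to
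\begin{align*}
e^{-(\mb w_1^T\mb C\mb w_1+\mb w_2^T\mb C\mb w_2)/\eta}\int_{|\mb u|=1,\ \mb u\perp\mb w_2}|\mb u\cdot\mb w_1|\,e^{-\mb u^T\mb C\mb u/\eta}\,\dd\mb u.
\end{align*}

\subsubsection{Two learning rates}
Take $L=2$ and $d_1=d_2$ in Theorem \ref{thm:rates}. Almost surely $Y_2$ is the graph of a linear map $\mb Z:Y_1\to Y_1^\perp$. Then $X_1=Y_1$, and $X_2$ is the graph of
\begin{align*}
\frac{\eta^{(1)}-\eta^{(2)}}{\eta^{(1)}+\eta^{(2)}}\,\mb Z.
\end{align*}
The pair $(Y_1,Y_2)$ is the equilibrium of two runs on independent streams. Therefore sharing the stream multiplies the tangents of the principal angles between the two outputs, in law, by exactly $|\eta^{(1)}-\eta^{(2)}|/(\eta^{(1)}+\eta^{(2)})$.

\section{Reversibility and the diffusion approximation}\label{sec:rev}
A Markov chain is called reversible if, for some initial probability distribution, the joint law of two consecutive states is symmetric. By Lemma \ref{lmm:exchange}, the pairs $(Y,Y')$ and $(Y',Y)$ have the same law. So for samples of Gaussian type each single subspace $E_j(k)$ is reversible. In this section we show how little further reversibility extends.

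For $\mb Q=[\mb q_1,\dots,\mb q_n]\in O(n)$ and $i<j$, let $R_{ij}$ be the vector field with $R_{ij}\mb q_i=\mb q_j$ and $R_{ij}\mb q_j=-\mb q_i$ that fixes the other columns. The Casimir operator $\Delta:=\sum_{i<j}R_{ij}^2$ commutes with each $R_{ij}$.

\subsection{The first component}
\begin{theorem}\label{thm:first}
(characterization of reversibility) Let $n\ge3$. Suppose that $\mb x$ has a smooth positive even density $f$ on the unit sphere, and that the step in \eqref{eq:oja} is a constant $\tau>0$. The chain $\R\mb w_1(k)$ is reversible if and only if $f(\mb x)\propto e^{-\mb x^T\mb C\mb x/2}$ for a symmetric matrix $\mb C$.
\end{theorem}
\begin{proof}
Only the necessity remains to be proved. We first compute the transition density. Given $\mb w$, write $\pm\mb x=\cos t\,\mb w+\sin t\,\mb v$ with a unit vector $\mb v\perp\mb w$ and $0<t<\pi/2$. The next iterate is
\begin{align*}
\mb w'=\cos b\,\mb w+\sin b\,\mb v,\qquad b=b(t)=t-\arctan\frac{\tan t}{1+\tau}.
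\end{align*}
The function $b(t)$ vanishes at both endpoints and has one critical point, where it takes its maximum $b_*<\pi/2$. Also $b'(0)>0$ and $b'(\pi/2)=-\tau$. So each $b\in(0,b_*)$ has two preimages, which are smooth in $b$ and satisfy
\begin{align*}
t_1=O(b),\qquad t_2=\pi/2-b/\tau+O(b^2).
\end{align*}
For uniform samples, the transition density on $\Gr_1$ depends only on the distance $b$, and so is symmetric. For the density $f$ it is multiplied by
\begin{align*}
q(\mb w,\mb w')=\alpha f(\cos t_1\,\mb w+\sin t_1\,\mb v)+(1-\alpha)f(\cos t_2\,\mb w+\sin t_2\,\mb v).
\end{align*}
The weights $\alpha$ and $1-\alpha$ are proportional to $\sin^{n-2}t_i/|b'(t_i)|$. As $n\ge3$, we have $\alpha=O(b)$.

For the reverse move, $(\mb w,\mb v)$ is replaced by $(\mb w',\sin b\,\mb w-\cos b\,\mb v)$. The argument of $f$ in the first term is $\mb w+O(b)$ for both moves. Up to sign and $O(b^2)$, the argument in the second term is $\mb v+(b/\tau)\mb w$ for the forward move and $\mb v-(1+1/\tau)b\,\mb w$ for the reverse move. Hence, with $\theta=1+2/\tau$,
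\begin{align}\label{eq:ratio}
\log\frac{q(\mb w,\mb w')}{q(\mb w',\mb w)}=\theta b\,\partial_{\mb w}\log f(\mb v)+O(b^2).
\end{align}

A reversible probability measure is invariant, so it has a density $\rho$. For almost every pair at distance in $(0,b_*)$, we have $\rho(\mb w)q(\mb w,\mb w')=\rho(\mb w')q(\mb w',\mb w)$. Thus, on the annulus around almost every $\mb w$, the density $\rho$ agrees almost everywhere with a constant multiple of a smooth positive function. These annuli cover the connected space $\Gr_1$. Hence we may take $\rho=e^U$ with $U$ smooth and even. Letting $b\to0$ in \eqref{eq:ratio} gives
\begin{align}\label{eq:potential}
\partial_{\mb v}U(\mb w)=\theta\,\partial_{\mb w}\log f(\mb v)\qquad\text{for all orthonormal }\mb w,\mb v.
\end{align}

Restrict to a three-dimensional subspace, and define $h(\mb Q):=\partial_{\mb q_2}U(\mb q_1)$ on $SO(3)$. It is linear in $\mb q_2$ when $\mb q_1$ is fixed. By \eqref{eq:potential} it is also linear in $\mb q_1$ when $\mb q_2$ is fixed. Therefore
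\begin{align*}
R_{23}^2h=R_{13}^2h=-h.
\end{align*}
Let $U_\ell$ be the spherical harmonic component of $U$ of degree $\ell$. Then $h_\ell:=\partial_{\mb q_2}U_\ell(\mb q_1)$ is the component of $h$ in the eigenspace $\Delta=-\ell(\ell+1)$. It satisfies the same two equations, so
\begin{align*}
-R_{12}^2h_\ell=(\ell(\ell+1)-2)\,h_\ell.
\end{align*}
Along the orbits of $R_{12}$, the function $h_\ell$ is a trigonometric polynomial of degree at most $\ell$. For $\ell\ge3$ we have $\ell(\ell+1)-2>\ell^2$, so $h_\ell=0$ and $U_\ell=0$.

Since $U$ is even, it agrees with a quadratic form on the sphere of every three-dimensional subspace. By the parallelogram law, $U(\mb w)=\mb w^T\mb B\mb w$ on the whole sphere, for a symmetric $\mb B$. Then $\partial_{\mb v}U(\mb w)=2\mb v^T\mb B\mb w=\partial_{\mb w}U(\mb v)$. So \eqref{eq:potential} says that $\theta\log f-U$ is constant.
\end{proof}

\subsection{Two or more components}
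With two components, a typical iteration cannot be undone by any single sample.

\begin{theorem}\label{thm:never}
(no detailed balance) Let $n\ge3$ and $p\ge2$, and let $\nu$ be any law that gives no mass to linear hyperplanes. With the steps \eqref{eq:step}, or with a constant step $\tau>0$, the chain on $\Fl_p$ is not reversible.
\end{theorem}
\begin{proof}
In both cases the update matrix $\mb G_{\mb x}$ is the identity on $\mb x^\perp$, and multiplies $\mb x\ne\mb 0$ by a number of modulus greater than one. Fix a flag $F$. Almost every $\mb x$ satisfies
\begin{align}\label{eq:generic}
\mb x\cdot\mb w_1\ne0,\qquad\mb x\cdot\mb w_2\ne0,\qquad\mb x\notin E_2.
\end{align}
We claim that then $\mb B:=\mb G_{\mb y}\mb G_{\mb x}$ does not fix $F$, for any $\mb y$.

If $\mb y$ is a multiple of $\mb x$, then $\mb B=\mb I+c\,\mb x\mb x^T$ with $c\ne0$. By \eqref{eq:generic} it moves $E_1$. Otherwise let $\Pi=\operatorname{span}\{\mb x,\mb y\}$. If $\mb v\in\Pi$ and $\mb B\mb v=\mb v$, then $\mb G_{\mb x}\mb v-\mb v=\mb G_{\mb y}^{-1}\mb v-\mb v$ is a multiple of both $\mb x$ and $\mb y$. So it vanishes, $\mb v$ is orthogonal to $\mb x$ and $\mb y$, and $\mb v=\mb 0$.

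Thus $\mb B-\mb I$ is invertible on $\Pi$ and zero on $\Pi^\perp$. Every $\mb B$-invariant subspace is then the sum of its intersections with $\Pi$ and $\Pi^\perp$. If $E_1$ is invariant, then $\mb w_1\in\Pi$ by \eqref{eq:generic}. If $E_2$ is also invariant, then $E_2=\Pi$ or $\mb w_2\in\Pi^\perp$. Both contradict \eqref{eq:generic}, which proves the claim.

Under any initial distribution, two consecutive states therefore lie almost surely in the $\sigma$-compact set of all pairs $(F,\mb G_{\mb y}F)$, and almost surely outside its transpose. Their law is not symmetric.
\end{proof}

\subsection{The isotropic diffusion approximation}
The simplest member of the family of SDEs in \cite{LL} is
\begin{align}\label{eq:sde}
\dd\mb Q=V_{\mb A}(\mb Q)\,\dd t+\sqrt\eta\,\mathcal P_{T_{\mb Q}O(n)}\circ\dd\mb Z,\qquad V_{\mb A}:=\sum_{i<j}(\mb q_i^T\mb A\mb q_j)R_{ij}.
\end{align}
Here $\mb Z$ is a standard Brownian motion in $\R^{n\times n}$, and $\mathcal P_{T_{\mb Q}O(n)}$ is the orthogonal projection onto the tangent space. Oja's vector field $V_{\mb A}$ generates the flow $\mb Q\mapsto\GS[e^{t\mb A}\mb Q]$. The fields $R_{ij}/\sqrt2$ are orthonormal, so the generator of \eqref{eq:sde} is $\mathcal L=V_{\mb A}+\frac\eta4\Delta$; see \cite{Hsu}. It descends to an elliptic operator on $\Fl_{n-1}$.

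\begin{theorem}\label{thm:sde}
(invariant measure of the SDE) For every symmetric $\mb A$ and every $\eta>0$, the unique invariant probability measure of \eqref{eq:sde} on $\Fl_{n-1}$ is the law of $\Phi(Y_1,\dots,Y_{n-1})$, where the $Y_j\in\Gr_j$ are independent with densities proportional to $\exp(2\tr(\mb A\mb P_{Y_j})/\eta)$. If $n\ge3$ and $\mb A$ is not scalar, the process is not reversible.
\end{theorem}
\begin{proof}
Denote the stated law by $\pi$, and put $\mb B=2\mb A/\eta$. For large $z$, consider the algorithm with learning rate $2/z$, driven by unit vectors $\mb u$ with density proportional to $e^{\mb u^T\mb B\mb u/z}$. By Theorem \ref{thm:basis}, its transition operator $S_z$ preserves $\pi$, whatever the value of $z$.

Here $\mb G_{\mb u}(z)=\exp(s\mb u\mb u^T)$ with $s=2/z+O(z^{-3})$. For smooth $\vp$, uniformly on $\Fl_{n-1}$,
\begin{align*}
S_z\vp-\vp=\frac2z\,\E V_{\mb u\mb u^T}\vp+\frac2{z^2}\,\E V_{\mb u\mb u^T}^2\vp+O(z^{-3}).
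\end{align*}
For symmetric $\mb D,\mb D'$, the uniform probability measure on the sphere satisfies
\begin{align*}
\int(\mb u^T\mb D\mb u)(\mb u^T\mb D'\mb u)\,\dd\mb u=\frac{\tr\mb D\,\tr\mb D'+2\tr(\mb D\mb D')}{n(n+2)}.
\end{align*}
Let $\{\mb S_\alpha\}$ be a Frobenius orthonormal basis of the symmetric matrices. Expanding the density in $1/z$ and using $V_{\mb I}=0$, we obtain
\begin{align*}
S_z\vp-\vp=\frac4{n(n+2)z^2}\Big(V_{\mb B}+\sum_\alpha V_{\mb S_\alpha}^2\Big)\vp+O(z^{-3}).
\end{align*}
We check in Section \ref{sec:appendix} that
\begin{align}\label{eq:casimir}
\sum_\alpha V_{\mb S_\alpha}^2=\frac12\Delta.
\end{align}
So the operator in parentheses is $(2/\eta)\mathcal L$. Integrating against $\pi$, multiplying by $z^2$ and letting $z\to\infty$ gives $\int\mathcal L\vp\,\dd\pi=0$. Thus $\pi$ is invariant. It is unique because $\mathcal L$ is elliptic and $\Fl_{n-1}$ is compact and connected.

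Reversibility would require $V_{\mb A}$ to be a gradient. That is, $R_{ij}U=M_{ij}$ for some function $U$, where $\mb M=\mb Q^T\mb A\mb Q$. Apply $[R_{12},R_{23}]=-R_{13}$ to $U$. Since $R_{12}M_{23}=-M_{13}$ and $R_{23}M_{12}=M_{13}$, we get $M_{13}=0$ for all $\mb Q$. Hence $\mb A$ is scalar.
\end{proof}

\section{The case of small $\eta$}\label{sec:small}
Fix $\mb C$. For $Y\in\Gr_j$, put $J_j(Y):=\tr(\mb C\mb P_Y)-(c_1+\dots+c_j)$, a function whose minimum is zero. Let $\mathcal D$ be the set of $(Y_1,\dots,Y_p)$ for which all subspaces in \eqref{def:Phi} have the correct dimension. It is open and has full measure. The map $\Phi:\mathcal D\to\Fl_p$ is continuous and commutes with $O(n)$, so it is onto. Define the free energy
\begin{align}\label{def:I}
I_p(F):=\inf\Big\{\sum_{j=1}^pJ_j(Y_j):\ (Y_1,\dots,Y_p)\in\mathcal D,\ \Phi(Y_1,\dots,Y_p)=F\Big\}.
\end{align}
Rotating all the $Y_j$ by $\mb U\in O(n)$ changes the sum by $O(\|\mb U-\mb I\|)$, uniformly. Hence $I_p$ is continuous.

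For a list $s=(s_1,\dots,s_p)$ of distinct indices, let $F_s$ be the flag of $(\mb e_{s_1},\dots,\mb e_{s_p})$. These flags are equilibria of Oja's flow, and the desired output corresponds to $s=(1,\dots,p)$.

\begin{theorem}\label{thm:ldp}
(probability of a wrong ordering) Let $\pi_\eta$ be as in Theorem \ref{thm:basis}.
\begin{enumerate}[(i)]
\item For every nonempty open $\mathcal O\subset\Fl_p$, we have $\lim_{\eta\to0}\eta\log\pi_\eta(\mathcal O)=-\inf_{\mathcal O}I_p$.
\item For every $s$, we have $I_p(F_s)=\sum_{a=1}^p(c_{s_a}-c_a)_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), write $J=\sum_jJ_j$, so that $\pi_\eta(\mathcal O)=\int_{\Phi^{-1}(\mathcal O)}e^{-J/\eta}\big/\int e^{-J/\eta}$. The set $\Phi^{-1}(\mathcal O)$ is open, and $J$ is continuous with minimum zero. Laplace's principle gives the claim.

We next prove the lower bound in (ii). Let $\mb\Pi_l$ be the projection onto $\operatorname{span}\{\mb e_1,\dots,\mb e_l\}$, and put
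\begin{align*}
\delta_l(Y):=\min(l,\dim Y)-\tr(\mb\Pi_l\mb P_Y)\ge0.
\end{align*}
Summation by parts gives $J_j(Y)=\sum_{l<n}(c_{l+1}-c_l)\delta_l(Y)$.

Suppose that $\mb P_Y$ is injective on a subspace $E$. Then $Y$ is the orthogonal sum of $\widetilde E:=\mb P_YE$ and $Y\cap E^\perp$. The subspace $\widetilde Y:=E\oplus(Y\cap E^\perp)$ has the same dimension as $Y$, and $\mb P_{\widetilde E}+\mb P_{\widetilde Y}=\mb P_E+\mb P_Y$. Since $\delta_l(\widetilde Y)\ge0$,
\begin{align*}
\delta_l(\mb P_YE)\le\delta_l(E)+\delta_l(Y).
\end{align*}
Iterating this in \eqref{def:Phi} gives $\delta_l(E_i)\le\sum_j\delta_l(Y_j)$ for all $i$ and $l$. If the flag is $F_s$ and $i=\min(l,p)$, then $\delta_l(E_i)=\#\{a\le p:a\le l<s_a\}$. Therefore
\begin{align*}
I_p(F_s)\ge\sum_{a=1}^p\ \sum_{a\le l<s_a}(c_{l+1}-c_l)=\sum_{a=1}^p(c_{s_a}-c_a)_+.
\end{align*}

We prove the upper bound by induction on $p$. It is clear for $p=1$. Let $p\ge2$. We claim that there is a permutation $t$ of $\{1,\dots,p\}$ such that, for every $a\le p$,
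\begin{align}\label{eq:perm}
t_a\notin\{s_b:b>a\},\qquad(c_a-c_{t_a})_+=(c_a-c_{s_a})_+.
\end{align}
The arrows $a\to s_a$, $a\le p$, form disjoint cycles and paths. On the cycles put $t_a=s_a$. A path has the form $a_0\to\dots\to a_h$, where $a_0\notin\{s_1,\dots,s_p\}$ and only $a_h$ exceeds $p$. Mark those $a_i$, $i<h$, that are smaller than all later vertices of the path. In the order of the path, the marked vertices are $b_1<\dots<b_q=a_{h-1}$. Put $t_a=s_a$ at the unmarked vertices $a\le p$, and
\begin{align*}
t_{b_1}=a_0,\qquad t_{b_i}=s_{b_{i-1}}\quad(2\le i\le q).
\end{align*}
This permutes $\{a_0,\dots,a_{h-1}\}$, and the first condition in \eqref{eq:perm} holds because $b_{i-1}<b_i$. The vertex $b_i$ is the smallest one in the part of the path that starts at $t_{b_i}$. Hence $t_{b_i}\ge b_i$ and $s_{b_i}>b_i$, so both sides of the second condition vanish at $b_i$. This proves the claim.

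Let $Y=\operatorname{span}\{\mb e_{s_1},\dots,\mb e_{s_p}\}$. For small $\epsilon>0$, let $F^\epsilon\in\Fl_{p-1}$ be the flag of the vectors $\mb e_{t_a}+\epsilon\mb e_{s_a}$, $a<p$. By the first condition in \eqref{eq:perm}, $\mb P_Y$ maps $F^\epsilon$ onto the first $p-1$ subspaces of $F_s$. So \eqref{def:I} gives
\begin{align*}
I_p(F_s)\le J_p(Y)+I_{p-1}(F^\epsilon).
\end{align*}
Let $\epsilon\to0$, and use the continuity of $I_{p-1}$ and the induction hypothesis. Since $t$ is a permutation, $\sum_a(c_{t_a}-c_a)_+=\sum_a(c_a-c_{t_a})_+$. With \eqref{eq:perm} we conclude that
\begin{align*}
I_p(F_s)\le\sum_{a=1}^p(c_{s_a}-c_a)+\sum_{a=1}^p(c_a-c_{s_a})_+=\sum_{a=1}^p(c_{s_a}-c_a)_+.
\end{align*}
\end{proof}

\begin{remark}
For the whole basis, $s$ extends to a permutation of $\{1,\dots,n\}$, and its free energy is $\frac12\sum_{a=1}^n|c_{s_a}-c_a|$. This is a weighted form of the depth of a permutation \cite{PT}. In particular, exchanging the outputs $i<j$ costs $c_j-c_i$, and shifting all the outputs from $i$ to $j$ cyclically by one place costs no more.
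\end{remark}

\section{Appendix}\label{sec:appendix}
\subsection{Products of random matrices}
We use the following classical theorem of Furstenberg and of Guivarc'h and Raugi; see \cite[Part A, Chapter III]{BL}. Let $\mb g_1,\mb g_2,\dots$ be independent, identically distributed invertible real matrices. Suppose that the semigroup generated by the support of their law has two properties:
\begin{enumerate}[(a)]
\item it preserves no finite nonempty union of nonzero proper subspaces;
\item it contains a matrix with a simple eigenvalue whose modulus is strictly larger than that of all other eigenvalues.
\end{enumerate}
Then there is a random line to which $\mb g_1\cdots\mb g_k\R\mb v$ converges in probability, for every $\mb v\ne\mb 0$.

\subsection{Proofs of lemmas and omitted calculations}
\begin{proof}[Proof of Lemma \ref{lmm:ergodic}]
Choose $r_0\notin\{0,z\}$ in the support of the law of $|\mb x|^2$. The support of $\nu$ contains the whole sphere of radius $\sqrt{r_0}$. On this sphere the update matrices are $\mb g_{\mb u}=\mb I+(\mu-1)\mb u\mb u^T$, $|\mb u|=1$, with a fixed $\mu$ satisfying $|\mu|>1$.

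For a word $a=(\mb u_1,\dots,\mb u_h)$, put $\mb g_a=\mb g_{\mb u_1}\cdots\mb g_{\mb u_h}$. Let $\mathfrak h_a\subset\mathfrak{sl}_n$ be the space of matrices $\dot{\mb g}_a\mb g_a^{-1}$ obtained by varying the unit vectors. For concatenated words,
\begin{align*}
\mathfrak h_{ab}=\mathfrak h_a+\mb g_a\mathfrak h_b\mb g_a^{-1}.
\end{align*}
Fix $a$ with $\dim\mathfrak h_a$ maximal. Then $\mathfrak h_b\subset\mb g_a^{-1}\mathfrak h_a\mb g_a$ for every $b$. So the sum $\mathfrak k$ of all the $\mathfrak h_b$ has dimension at most $\dim\mathfrak h_a$, and therefore $\mathfrak k=\mathfrak h_a$.

The space $\mathfrak k$ is invariant under conjugation by $O(n)$ and by each $\mb g_{\mb u}$. Varying $\mb u=\mb e_1$ in the direction $\mb e_2$ shows that it contains $\mb e_1\mb e_2^T+\mu^{-1}\mb e_2\mb e_1^T$. Conjugation by $\mb g_{\mb e_1}$ multiplies these two terms by the distinct numbers $\mu$ and $\mu^{-1}$. Hence $\mb e_1\mb e_2^T\in\mathfrak k$. Its conjugates under $O(n)$ span $\mathfrak{sl}_n$, so $\mathfrak h_a=\mathfrak{sl}_n$. Thus the product map is a submersion at $a$ into the set of matrices with determinant $\mu^h$.

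We prove (i). Fix $F_0\in\Fl_p$. Since $SL_n(\R)$ acts transitively on flags, the map $(\mb u_1,\dots,\mb u_h)\mapsto\mb g_{\mb u_1}\cdots\mb g_{\mb u_h}F_0$ is a submersion at $a$. This persists when the norms of the samples vary near $\sqrt{r_0}$.

Let $K$ be the transition operator for samples drawn from the normalized restriction of $m$ to a sufficiently thin shell around that sphere. For these samples the direction is uniform and independent of the norm. Also $S\ge\varepsilon_0K$ on nonnegative functions, for some $\varepsilon_0>0$. By the implicit function theorem with parameters, $K^h(F_0,\cdot)$ dominates a positive multiple of the law of $\mb VF_0$, where $\mb V$ is uniform on a nonempty open set $\mathcal V\subset SO(n)$.

The operator $K$ commutes with rotations. By iteration, $K^{hj}(\mb QF_0,\cdot)$ dominates a positive multiple of the law of $\mb Q\mb V_1\cdots\mb V_jF_0$, uniformly in $\mb Q\in SO(n)$, where the $\mb V_i$ are independent copies of $\mb V$. The set $\mathcal V$ contains an element of finite order, so one of its powers is a neighborhood of $\mb I$. Since $SO(n)$ is compact and connected, $\mathcal V^j=SO(n)$ for some $j\ge2$. The density of $\mb V_1\cdots\mb V_j$ is then continuous and strictly positive. This proves (i) with $N=hj$.

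For (ii), apply the theorem quoted above to the exterior powers $\wedge^d\mb G_{\mb x(k)}$. By the submersion property, the group generated by the $\mb g_{\mb u}$ contains $SL_n(\R)$. A finite union of subspaces preserved by an invertible map is also preserved by its inverse. So a union preserved by our semigroup is preserved by $SL_n(\R)$. This group is connected and irreducible on $\wedge^d\R^n$, which gives (a). The matrix $\wedge^d(\mb g_{\mb e_1}\cdots\mb g_{\mb e_d})$ has the simple dominant eigenvalue $\mu^d$, which gives (b). Since $\Gr_d$ is a closed invariant subset of the projective space of $\wedge^d\R^n$, (ii) follows.
\end{proof}

\begin{proof}[Calculation of \eqref{eq:casimir}]
Put $\mb M^\alpha=\mb Q^T\mb S_\alpha\mb Q$. For each $\mb Q$ these matrices form an orthonormal basis of the symmetric matrices, so
\begin{align*}
\sum_\alpha M^\alpha_{ij}M^\alpha_{kl}=\frac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
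\end{align*}
We have
\begin{align*}
\sum_\alpha V_{\mb S_\alpha}^2=\sum_\alpha\sum_{i<j}\sum_{k<l}\Big(M^\alpha_{ij}M^\alpha_{kl}R_{ij}R_{kl}+M^\alpha_{ij}(R_{ij}M^\alpha_{kl})R_{kl}\Big).
\end{align*}
The first terms sum to $\Delta/2$. The derivative $R_{ij}M^\alpha_{kl}$ is a linear combination of entries of $\mb M^\alpha$ other than $M^\alpha_{ij}=M^\alpha_{ji}$, with coefficients independent of $\alpha$. So the second terms sum to zero.
\end{proof}

\end{document}
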